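# The Exact Limit Law of Monotone P-Splines at the Cube-Root Scale

Claude

*Autonomous unpublished manuscript*

**Abstract**

Monotone P-splines with a first-order difference penalty are known to have normal limits in a range where the normalized penalty $\mu_n$ is much larger than $n^{-2/3}$. This paper determines their distribution when $n^{2/3}\mu_n\to c<\infty$, where the constraint does not disappear in the limit. We assume an equally spaced design, i.i.d. errors with finite moments of all orders, a $C^1$ regression function with positive derivative, and a number of knots $K_n$ with $K_n^2\mu_n\to\infty$. For $c>0$, the limit is the stationary solution of an unstable complementarity system driven by Brownian motion. We express its density through one solution of a linear Kolmogorov equation. The same solution gives the limiting distribution function at the end points. The interior laws connect Chernoff's distribution with the normal distribution. Their mean squared error is strictly decreasing in $c$, so every $c>0$ improves asymptotically on Brunk's estimator. The absolute error is also stochastically smaller than under the normal law that ignores the constraint, so normal confidence intervals remain asymptotically valid.

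## 1 Introduction

Growth curves, dose-response curves and calibration curves are often known to be increasing and are observed with noise. The basic model is
$$y_i=f(x_i)+\sigma z_i,\qquad x_i=i/n,\quad i=1,\dots,n, \tag{1}$$
where $f$ is nondecreasing and the errors $z_i$ are independent and standardized. Inference about $f(x)$ requires the limit distribution of an estimator, and a choice between estimators requires a comparison of their risks.

For the monotone least squares estimator $\tilde f$, known as Brunk's estimator, the distribution is classical. If $a=f'(x)>0$ at an interior point, then [3]
$$n^{1/3}\big(\tilde f(x)-f(x)\big)\longrightarrow(4a\sigma^2)^{1/3}Z \tag{2}$$
in distribution, where $Z$ maximizes $W(t)-t^2$ for a two-sided Brownian motion $W$. Chernoff [4] expressed the density of $Z$ through a heat equation, and Groeneboom [8] solved that equation with Airy functions. The estimator is a step function and is inconsistent at the boundary; see [18] for this *spiking problem* in density estimation.

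A roughness penalty addresses both defects. Pal and Woodroofe [13] studied the penalty $\mu_n\int(f')^2$, and Shen and Wang [14] studied its P-spline version with splines of any degree. The latter paper writes the optimality conditions as an approximate complementarity system $\mu_nF''=[F-G]_+$, where $F$ is the integrated estimator and $G$ is the cumulative sum diagram. For smooth $f$, $n^{-2/3}\ll\mu_n\ll n^{-2/5}$ and enough knots, it replaces this system by a linear equation. The resulting normal approximation has variance $\sigma^2/(4n\sqrt{\mu_n})$, as for unconstrained P-splines [11]. Thus this theory covers the range in which the constraint has no first-order effect.

The penalty and the constraint act on the same scale when $\mu_n\asymp n^{-2/3}$. Non-normal limits at this scale are known for other procedures, including isotonized kernel estimators [17] and isotonic estimation on a grid [16]; see also the recent work [19] on total variation denoising. The penalized spline presents two difficulties. First, a quadratic penalty destroys the max-min formula on which the theory of (2) rests. Second, the limiting differential equation is unstable in both directions of time. Its relevant solution depends on the past and the future of the noise, so it cannot be treated as an ergodic diffusion.

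Under assumptions (A1)–(A2) of Section 2, with $n^{2/3}\mu_n\to c<\infty$, we obtain the following results.

- **The exact law.** For $c>0$, the limit at an interior point has distribution function
$$v\longmapsto\int_{-\infty}^{\infty}h(u,v)\,h_u(u,-v)\,du,$$
where $h$ is the unique bounded solution, with prescribed limits, of
$$\tfrac{\sigma^2}{2}h_{uu}+vh_u+\big([u]_+/c-a\big)h_v=0 .$$
At the left end point the limiting distribution function is $h(0,\cdot)$, again at rate $n^{1/3}$ (Theorems 3.1 and 4.1).

- **Every positive $c$ improves on Brunk's estimator.** The asymptotic mean squared error at an interior point decreases strictly in $c$, starting from the value given by (2). No knowledge of $f'$ or $\sigma$ is needed to obtain the improvement (Theorem 3.2 and Corollary 4.1).

- **The constraint improves on the normal law at every quantile.** The interior limit is never normal, and for $c>0$ its absolute value is stochastically smaller than that of the normal approximation. Normal confidence intervals therefore stay asymptotically valid below the range treated in [14].

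To our knowledge, neither the formula for the law nor the two comparisons has appeared before. The splitting into two independent half-line problems follows Chernoff [4] and Groeneboom's switching relation [7]. The density is computed by the method of Rice's formula [1].

Section 2 defines the estimator. Section 3 solves the limiting system and compares its law with the two classical ones. Section 4 proves convergence of the estimator. Section 5 discusses the scope of the results, and Section 6 concludes.

## 2 Problem Formulation and Optimality Conditions

Fix a degree $p\ge0$ and let $N=K_n+p$. Let $B_1,\dots,B_N$ be the uniform B-splines of degree $p$ with knot spacing $1/K_n$, restricted to $[0,1]$. They sum to one, and $B_k$ is supported in $[(k-p-1)/K_n,\,k/K_n]$. For $p=0$ they are taken left-continuous, with $B_1(0)=1$. The estimator of [14] is $\hat f=\sum_k\hat b_kB_k$, where $\hat b$ minimizes
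$$\sum_{i=1}^n\Big(y_i-\sum_{k=1}^Nb_kB_k(x_i)\Big)^2+\lambda_n\sum_{k=1}^{N-1}(b_{k+1}-b_k)^2\quad\text{subject to } b_1\le\dots\le b_N. \tag{3}$$
Here $\lambda_n>0$. Put $\mu_n=\lambda_n/(nK_n)$ and $c_n=n^{2/3}\mu_n$. We assume:

**(A1)** $f\in C^1[0,1]$, $f'>0$ on $[0,1]$, and $\sigma>0$. The $z_i$ are i.i.d. with mean zero, variance one and finite moments of all orders.

**(A2)** $n/K_n$ is an integer, $K_n^2\mu_n\to\infty$, and $c_n\to c\in[0,\infty)$.

For $0\le j\le N$ define
$$S_j=\sum_{k\le j}B_k,\qquad s_j=\frac1n\sum_iS_j(x_i),\qquad H_j=\frac1n\sum_iS_j(x_i)y_i .$$
The function $S_j$ is nonincreasing. At design points it equals one up to $(j-p)/K_n$ and zero beyond $j/K_n$. Hence
$$0=s_0\le\dots\le s_N=1,\qquad (j-p)/K_n\le s_j\le j/K_n .$$
Also $s_j-s_{j-1}=1/K_n$ for $p<j\le K_n$. Let $\hat F$ be the convex piecewise linear function with $\hat F(0)=0$ and slope $\hat b_j$ on $(s_{j-1},s_j)$.

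**Lemma 2.1.** *We have $\hat F(s_0)=H_0$, $\hat F(s_N)=H_N$, and*
$$\mu_nK_n(\hat b_{j+1}-\hat b_j)=\big[\hat F(s_j)-H_j+r_j\big]_+,\qquad1\le j<N, \tag{4}$$
*where $0\le r_j\le p^2K_n^{-1}\max_{|l-j|\le p}(\hat b_{l+1}-\hat b_l)$.*

*Proof.* The optimality conditions for (3) are [14, Lemma 2.2]
$$\lambda_n(\hat b_{j+1}-\hat b_j)=\Big[\sum_iS_j(x_i)\big(\hat f(x_i)-y_i\big)\Big]_+,\qquad\sum_i\big(\hat f(x_i)-y_i\big)=0 .$$
Because the B-splines sum to one,
$$S_j\hat f=\sum_{k\le j}\hat b_kB_k+\sum_{k\le j<l}(\hat b_l-\hat b_k)B_kB_l .$$
The average of the first sum over the design is $\hat F(s_j)$. Let $r_j$ be the average of the second. Only terms with $l-k\le p$ occur, and the average of $S_j(1-S_j)$ is at most $p/K_n$. This gives the bound. □

## 3 Exact Law of the Limiting Complementarity System

Fix $a,\sigma,c>0$ and a two-sided Brownian motion $W$. The limit of (4) will be
$$cF''=[F-G]_+,\qquad G(t)=\tfrac a2t^2+\sigma W(t). \tag{5}$$
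In the variables $U=F-G$ and $V=F'-at$, this reads
$$dU=V\,dt-\sigma\,dW,\qquad dV=\psi(U)\,dt,\qquad\psi(u)=[u]_+/c-a. \tag{6}$$
Call a solution *tame* if $F(t)-at^2/2=o(|t|)$ at infinity. Lemma 3.1 shows that there is exactly one tame solution on $\mathbb R$. We denote it by $(U_c(t),V_c(t))$ and omit the argument when $t=0$.

For $c=0$, let $F$ be the greatest convex minorant of $G$. It is almost surely differentiable at zero, and $V_0=F'(0)$ has the law in (2). Put $\rho(c)=\mathbb EV_c^2$.

**Theorem 3.1.** *Let $a,\sigma,c>0$.*

(a) *There is exactly one bounded function $h$ on $\mathbb R^2$, with $h,h_u,h_{uu},h_v$ continuous, such that*
$$\tfrac{\sigma^2}2h_{uu}+vh_u+\psi(u)h_v=0, \tag{7}$$
*$h\to1$ as $\min(u,v)\to\infty$, and $h\to0$ as $\max(u,v)\to-\infty$.*

(b) *The pair $(U_c,V_c)$ has density*
$$\pi(u,v)=h_u(u,v)\,h_v(u,-v)+h_v(u,v)\,h_u(u,-v). \tag{8}$$

(c) *The distribution function and the second moment of $V_c$ are*
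$$\mathbb P(V_c\le v)=\int h(u,v)h_u(u,-v)\,du,\qquad\rho(c)=\frac{\sigma^2}2\iint h_u(u,v)h_u(u,-v)\,du\,dv. \tag{9}$$

In these formulas, derivatives are taken before evaluation at $(u,-v)$.

**Theorem 3.2.** *Fix $a,\sigma>0$, and let $\mathcal N$ be standard normal.*

(a) *For $c\ge0$, $V_c$ is symmetric and $\mathbb P(|V_c|>v)\le Ce^{-v^3/C}$ for $v\ge0$, where $C=C(a,\sigma,c)$. In particular, $V_c$ is not normal.*

(b) *For $c>0$ and $v\ge0$,*
$$\mathbb P(|V_c|>v)\le\mathbb P\Big(\frac{\sigma|\mathcal N|}{2c^{1/4}}>v\Big).$$
*Moreover, $\rho(c)<\sigma^2/(4\sqrt c)$.*

(c) *As $c\to0$, $V_c\to V_0$ in $L^2$. As $c\to\infty$, $2c^{1/4}V_c/\sigma\to\mathcal N$ in distribution.*

(d) *The function $\rho$ is strictly decreasing on $[0,\infty)$. If $0\le c_1<c_2$ and both solutions are driven by the same $W$, then*
$$\rho(c_1)-\rho(c_2)\ge\tfrac13\,\mathbb E(V_{c_1}-V_{c_2})^2 .$$

We outline the proofs first. Started from a fixed point, (6) escapes almost surely to $(+\infty,+\infty)$ or to $(-\infty,-\infty)$. A random decreasing curve separates the two behaviors, and $h$ is the probability of the first. Reversing time produces an independent increasing curve. The tame solution passes through their intersection, whose law can be computed from $h$ alone. For the risk comparison, we show that $V_c$ maximizes an energy among stationary processes. A dilation that preserves both the constraint and the penalty then relates this energy to the risk.

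### 3.1 Tame solutions

Define
$$w(t)=(1+t^2)^{3/8},\qquad q_L(t)=\tfrac43aL^2w(t/L),\quad L\ge1 .$$
Then $|w''|\le3/4$ and $|q_L''|\le a$. The function $q_L$ increases with $L$, and
$$\tfrac43aL^{5/4}w\le q_L\le\tfrac43aL^2w .$$
Let $\mathcal W$ be the set of continuous paths with $W(0)=0$ and $\sup|W|/w<\infty$. Brownian paths belong to $\mathcal W$ almost surely. For $W\in\mathcal W$, let $L(W)$ be the least $L\ge1$ with $\sigma|W|\le q_L$.

**Lemma 3.1.** *Let $W\in\mathcal W$. Equation (5) has a unique tame solution on $\mathbb R$, and*
$$|F(t)-at^2/2|\le q_{L(W)}(t)+2ac. \tag{10}$$
*For every $u$, it also has a unique tame solution on $[0,\infty)$ with $F(0)=u$.*

*Proof.* For $L\ge L(W)$, put
$$\underline F=at^2/2-q_L,\qquad\overline F=at^2/2+q_L+2ac .$$
Then $c\underline F''\ge0=[\underline F-G]_+$ and $c\overline F''\le2ac\le[\overline F-G]_+$. By the method of lower and upper solutions [5], on each compact interval there is a solution between these barriers with any prescribed boundary values between them. The equation bounds $F''$ locally, so a subsequence converges as the intervals increase. For the half-line, first enlarge $L$ until $|u|\le q_L(0)$.

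For two solutions, define
$$\theta=\frac{[U_1]_+-[U_2]_+}{U_1-U_2}\in[0,1], \tag{11}$$
with $\theta=1$ where $U_1=U_2$. A tame solution is not eventually affine, so $U_1>0$ on intervals arbitrarily far to the right. On these intervals $\theta>0$.

The difference $D=F_1-F_2$ satisfies $cD''=\theta D$, so $|D|$ is convex. It is also $o(|t|)$. On the half-line, $D(0)=0$ forces $D=0$. On the line, $D$ is constant, and $\theta D=0$ forces $D=0$. □

System (6) is invariant under time shifts. By uniqueness, $(U_c(\cdot),V_c(\cdot))$ is therefore stationary jointly with the increments of $W$.

Let $\zeta(u)=\zeta(u;W)$ be the initial slope of the tame half-line solution with $F(0)=u$.

**Lemma 3.2.** *Let $W_1,W_2\in\mathcal W$ satisfy $W_1(t)-W_2(t)=\int_0^t\eta$ with $\eta\in L^2$, and let $u_1,u_2\in\mathbb R$. There is a positive function $\chi$, depending on these data, such that*
$$\zeta(u_1;W_1)-\zeta(u_2;W_2)=-\chi(0)(u_1-u_2)+\sigma\int_0^\infty\chi\eta, \tag{12}$$
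$$\chi(0)\le c^{-1/2},\qquad\int_0^\infty\chi^2\le\chi(0)-\tfrac{\sqrt c}2\chi(0)^2. \tag{13}$$

*Proof.* Define $\theta$ by (11). Let $J$ be the bounded solution of $cJ''=\theta J$ with $J(0)=1$, obtained as a limit of solutions on $[0,T]$ that vanish at $T$. It is positive, convex and nonincreasing. Put $\chi=-J'$. Then $\chi$ is nonincreasing, $t\chi(t)\le1$, and $\chi(t)=c^{-1}\int_t^\infty\theta J>0$.

We have $(J^2-c\chi^2)'=-2(1-\theta)J\chi\le0$, and $J^2-c\chi^2$ has a nonnegative limit. Hence $\sqrt c\,\chi\le J$. Using $J$ as the variable of integration gives
$$\int_0^\infty\chi^2\le\int_0^1\min\big(\chi(0),s/\sqrt c\big)\,ds=\chi(0)-\tfrac{\sqrt c}2\chi(0)^2 .$$

Let $D=U_1-U_2$ and $E=V_1-V_2$. Then $D'=E-\sigma\eta$ and $cE'=\theta D$, so
$$(JE+\chi D)'=-\sigma\chi\eta .$$
Since $D=o(t)$, we have $\chi D\to0$. Since $\int_0^tE=o(t)$, we have $E\to0$ along a sequence tending to infinity. Integrating along that sequence gives (12). □

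**Lemma 3.3.** *For $W\in\mathcal W$, the map $\zeta$ is a strictly decreasing bijection of $\mathbb R$ with Lipschitz constant at most $c^{-1/2}$. The solution of (6) started at $(u,v)$ tends to $(+\infty,+\infty)$ if $v>\zeta(u)$, and to $(-\infty,-\infty)$ if $v<\zeta(u)$. For Brownian $W$, each $\zeta(u)$ has a continuous distribution.*

*Proof.* Strict monotonicity and the Lipschitz bound follow from Lemma 3.2.

If $v>\zeta(u)$, the difference $D$ from the tame solution satisfies $cD''=\theta D$, $D(0)=0$ and $D'(0)>0$. Thus $D(t)\ge D'(0)t$. It follows that $U\to\infty$, and then $V\to\infty$. The other case is the same with signs reversed.

To prove surjectivity, fix $v$. For sufficiently negative $u$, the function $u+vt-at^2/2-\sigma W(t)$ is negative for all $t\ge0$. It then equals $U(t)$, so $\zeta(u)>v$. For large positive $u$, convexity of $F$ gives $U\ge u-C$ on $[0,1]$. Both $U(1)$ and $V(1)$ are then large, so this point lies above the decreasing curve of the shifted path $W(1+\cdot)-W(1)$. Hence $\zeta(u)<v$.

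Finally, write $W(t)=W(1)\min(t,1)+W^\circ(t)$ for $t\ge0$, with $W^\circ$ independent of $W(1)$. By (12), $\zeta(u)$ is strictly increasing in $W(1)$ for fixed $W^\circ$. It therefore has no atoms. □

The next lemma will be used for both $c\to0$ and $n\to\infty$.

**Lemma 3.4.** *Suppose convex functions $F_n$ converge locally uniformly to $F$ on an open interval and satisfy $c_nF_n''=[F_n-G_n]_+\,\omega_n$ as measures. Suppose that $0<c_n\to c<\infty$, that $\omega_n$ converges vaguely to Lebesgue measure, and that $G_n-G\to0$ locally uniformly on the supports of $\omega_n$. Then $cF''=[F-G]_+$. If $c=0$, the interval is $\mathbb R$, and $F-at^2/2=o(|t|)$, then $F$ is the greatest convex minorant of $G$.*

*Proof.* Since $F_n''\to F''$ vaguely, the equation passes to the limit. For $c=0$ it gives $F\le G$. On each compact subset of $\{F<G\}$, the measure $F_n''$ eventually vanishes. So $F$ is affine on the components of that set, and these are bounded by the growth assumption. Every convex minorant of $G$ is therefore at most $F$. □

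### 3.2 The Kolmogorov equation

**Proposition 3.1.** *The function $h(u,v)=\mathbb P(\zeta(u)\le v)$ is the unique function described in Theorem 3.1(a). It is smooth on $\{u\ne0\}$.*

*Proof.* By Lemma 3.3, $h$ is continuous and is nondecreasing in each variable. Comparison with the distribution function $h(0,\cdot)$ gives the stated limits. Also, $h(u,v)$ is the probability that (6), started at $(u,v)$, escapes to $(+\infty,+\infty)$. By the Markov property of this initial value problem, $h(U(t),V(t))$ is a martingale.

Let $\mathcal L$ be the operator in (7). For fixed $W$, the flow of (6) preserves area, because its drift is Lipschitz and divergence free. The inverse of its time-$t$ map is distributed as the time-$t$ map of the system with the drift reversed. That system has generator $\mathcal L^*$ and semigroup $P_t^*$, say. The martingale property therefore gives
$$\int h\,P_t^*\varphi=\int h\varphi$$
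for every integrable $\varphi$. For $\varphi\in C_c^\infty$, apply this identity to $P_t^*\varphi-\varphi=\int_0^tP_s^*\mathcal L^*\varphi\,ds$. We obtain $\int h\,\mathcal L^*\varphi=0$, so (7) holds in distributions.

On $\{u<0\}$, the field $\partial_u$ and the drift span the plane. On $\{u>0\}$, so do $\partial_u$ and its bracket with the drift, which is $c^{-1}\partial_v$. Hörmander's theorem [9] shows that $h$ is smooth on both sets.

Near $u=0$ we have $\psi<0$, and (7) becomes
$$h_v=|\psi(u)|^{-1}\big(\tfrac{\sigma^2}2h_{uu}+vh_u\big).$$
This equation is uniformly parabolic on small rectangles, with time variable $v$ and Lipschitz coefficients. On such a rectangle it has a classical solution with the continuous values of $h$ on the parabolic boundary [6, Chapter 3]. Since $V$ decreases there at a rate bounded away from zero, the process leaves through that boundary. Itô's formula and optional stopping identify the classical solution with $h$. This proves the required regularity.

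If $\tilde h$ is another solution, then $\tilde h(U(t),V(t))$ is a bounded martingale. By Lemma 3.3, it converges almost surely to the indicator of escape to $(+\infty,+\infty)$. Hence $\tilde h=h$. □

### 3.3 Proof of Theorem 3.1

Part (a) is Proposition 3.1. Let $\zeta_+=\zeta(\cdot;W)$ and $\zeta_-=\zeta(\cdot;W(-\,\cdot))$. These are independent copies of $\zeta$. Restricting the tame solution to the two half-lines gives
$$V_c=\zeta_+(U_c)=-\zeta_-(U_c). \tag{14}$$

*Proof of (b).* For $g\in C_c(\mathbb R)$ and $u_1<u_2$,
$$\mathbb E\int_{u_1}^{u_2}g(\zeta(u))|\zeta'(u)|\,du=\mathbb E\int_{\zeta(u_2)}^{\zeta(u_1)}g=\int g(v)\big(h(u_2,v)-h(u_1,v)\big)\,dv .$$
Taking a countable dense family of $g$, we conclude that, for almost every $u$ and all $g$,
$$\mathbb E\big[g(\zeta(u))|\zeta'(u)|\big]=\int g\,h_u(u,\cdot),\qquad\mathbb E\,g(\zeta(u))=\int g\,h_v(u,\cdot). \tag{15}$$
In particular, Lemma 3.3 and continuity give
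$$0\le\sqrt c\,h_u\le h_v. \tag{16}$$

The function $\Sigma=\zeta_++\zeta_-$ is a decreasing Lipschitz bijection, and its zero is $U_c$. Let $\gamma_\varepsilon$ be a continuous, compactly supported approximate identity. Then $\gamma_\varepsilon(\Sigma(u))|\Sigma'(u)|\,du$ is a probability measure that concentrates at $U_c$ as $\varepsilon\to0$. For $\varphi\in C_c(\mathbb R^2)$, bounded convergence gives
$$\mathbb E\varphi(U_c,V_c)=\lim_{\varepsilon\to0}\mathbb E\int\varphi(u,\zeta_+)\,\gamma_\varepsilon(\zeta_++\zeta_-)\big(|\zeta_+'|+|\zeta_-'|\big)\,du .$$
By independence and (15), the expectation on the right equals
$$\iiint\varphi(u,v)\gamma_\varepsilon(v+v')\big[h_u(u,v)h_v(u,v')+h_v(u,v)h_u(u,v')\big]\,dv'\,dv\,du .$$
This converges to $\iint\varphi\pi$, because $h_u$ and $h_v$ are continuous.

*Proof of (c).* Let $\xi_\pm=\zeta_\pm^{-1}$. By (14), the strictly decreasing function $v\mapsto\xi_+(v)-\xi_-(-v)$ vanishes at $V_c$. This gives the switching relation
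$$V_c\le v\iff\xi_+(v)\le\xi_-(-v).$$
The two variables on the right are independent, with distribution functions $h(\cdot,v)$ and $h(\cdot,-v)$. The first formula in (9) follows.

For the second, let a bar denote evaluation at $(u,-v)$, and put
$$m=h_u\overline{h_u},\qquad r=h_v\overline{h_u}-h_u\overline{h_v}.$$
For $u\ne0$, equation (7) gives
$$\tfrac{\sigma^2}2(\partial_ur-\partial_vm)=\tfrac{\sigma^2}2\big(h_v\overline{h_{uu}}-h_{uu}\overline{h_v}\big)=v\pi. \tag{17}$$
Since $r$ and $m$ are continuous, (17) holds in distributions on the whole plane. By (16), $|r|\le\pi$ and $0\le m\le\pi/(2\sqrt c)$. All moments of $V_c$ are finite by (18) below, which uses only Lemma 3.1.

Test (17) against $v\,\gamma(u/R)\gamma(v/R)$, where $\gamma$ is a smooth cutoff equal to one near zero. Letting $R\to\infty$ yields $\mathbb EV_c^2=\frac{\sigma^2}2\iint m$. □

### 3.4 Proof of Theorem 3.2

*Proof of (a).* Reversing time changes the sign of $V_c$, which proves symmetry. The bound (10) also holds for $c=0$, because the convex minorant lies between $\underline F$ and $G$. Apply it at $0$ and $\pm L(W)$. Convexity gives the first two bounds in
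$$|V_c|\le CL(W),\qquad|U_c|\le CL(W)^2,\qquad\mathbb P(L(W)>L)\le Ce^{-L^3/C}. \tag{18}$$
For the third, Brownian scaling gives
$$\mathbb P(L(W)>L)=\mathbb P\big(\sigma\sup|W|/w>\tfrac43aL^{3/2}\big),$$
and an almost surely finite Gaussian supremum has Gaussian tails. The constants are uniform for bounded $c$.

This proves the tail bound. The law is nondegenerate by (8) or (2), so it is not normal.

*Proof of (b).* Replace $W$ by $W+\int_0^\cdot\eta$, where $\eta\in L^2(\mathbb R)$. Apply Lemma 3.2 on both half-lines, with kernels $\chi_\pm$ and $\alpha_\pm=\chi_\pm(0)$. Eliminating the change in $U_c$ from (14) shows that $V_c$ changes by
$$\frac\sigma{\alpha_++\alpha_-}\int_0^\infty\big(\alpha_-\chi_+(t)\eta(t)+\alpha_+\chi_-(t)\eta(-t)\big)\,dt .$$
Let $\alpha=\alpha_+\alpha_-/(\alpha_++\alpha_-)$. By (13) and Cauchy–Schwarz, the square of this change is at most
$$\sigma^2(\alpha-\sqrt c\,\alpha^2)\|\eta\|_2^2\le\frac{\sigma^2}{4\sqrt c}\|\eta\|_2^2 .$$
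(This comparison of Green's functions is in the spirit of Talenti's symmetrization [15].)

The Gaussian isoperimetric inequality [2] states that a functional $\Psi$ with median zero, which is $s$-Lipschitz under these shifts, satisfies $\mathbb P(\Psi>v)\le\mathbb P(s\mathcal N>v)$ for $v\ge0$. Applying it to $\pm V_c$ proves the stochastic inequality. The two laws differ by (a), so the inequality between second moments is strict.

*An energy inequality.* Call $(Y,W)$ a *stationary pair* if $W$ is a two-sided Brownian motion, $Y$ has $C^1$ paths and is stationary jointly with the increments of $W$, and $Y(0),Y'(0)\in L^2$. Call it *feasible* if $Y'\ge-a$. For $c>0$, define
$$\mathcal E_c(Y)=\sigma\,\mathbb E\int_0^1Y\,dW-\tfrac12\mathbb EY^2-\tfrac c2\mathbb EY'^2,$$
where the integral is a pathwise Stieltjes integral.

Substitute $\sigma\,dW=V_c\,dt-dU_c$ and integrate by parts. The boundary terms have equal expectations, so
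$$\sigma\,\mathbb E\int_0^TY\,dW=T\,\mathbb E\big[V_cY+U_cY'\big]. \tag{19}$$
Now $U_c=c(V_c'+a)-[-U_c]_+$, and $V_c'=-a$ where $U_c<0$. Also $\mathbb EV_c'=\mathbb EY'=0$. For feasible $Y$, these facts imply
$$\mathbb E\big[U_c(V_c'-Y')\big]\ge c\,\mathbb E\big[V_c'(V_c'-Y')\big].$$
Combining this with (19) gives
$$\mathcal E_c(V_c)-\mathcal E_c(Y)\ge\tfrac12\mathbb E(V_c-Y)^2+\tfrac c2\mathbb E(V_c'-Y')^2. \tag{20}$$

*Proof of (c).* As $c\to0$, the bound (10) and Lemma 3.4 show that $F$ converges locally uniformly to the greatest convex minorant. Slopes of convex functions converge at points where the limit is differentiable. Hence $V_c\to V_0$ almost surely, and in $L^2$ by (18).

For $c\to\infty$, the substitution $F(t)=\sigma c^{1/4}\tilde F(t/\sqrt c)$ shows that
$$\text{the law of }c^{1/4}V_c/\sigma\text{ depends only on }ac^{3/4}/\sigma. \tag{21}$$
We may therefore set $c=\sigma=1$ and let $a\to\infty$. The stationary Gaussian process
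$$V_*(t)=\tfrac12\int e^{-|t-s|}\,dW(s)$$
has variance $1/4$ and satisfies $dV_*'=V_*\,dt-dW$. Integration by parts as in (19) gives
$$\mathcal E_1(Y)=\mathcal E_1(V_*)-\tfrac12\|Y-V_*\|^2,\qquad\|Y\|^2=\mathbb EY^2+\mathbb EY'^2 .$$
By (20), the tame solution is thus the feasible process closest to $V_*$. Truncating the values of $V_*$ and then mollifying in time gives stationary processes with bounded derivative that are arbitrarily close to $V_*$. Each is feasible for all large $a$. The distance therefore tends to zero.

*Proof of (d).* Fix $c>0$, and put
$$d=\sigma\,\mathbb E\int_0^1V_c(t)\,dW(t),\qquad\nu(c)=\mathbb EV_c'^2 .$$
For $s>0$, the pair
$$Y_s(t)=sV_c(t/s),\qquad W_s(t)=\sqrt s\,W(t/s)$$
is stationary and feasible. Its energy is
$$s^{1/2}d-\tfrac12s^2\rho(c)-\tfrac c2\nu(c).$$
The maximal energy in (20) is the same for every Brownian motion. This expression is therefore largest at $s=1$, and differentiation gives
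$$d=2\rho(c). \tag{22}$$
Identities of this kind for the unpenalized problem appear in [10, 12].

Let $0<c_1<c_2$, and write $\rho_i=\rho(c_i)$, $\nu_i=\nu(c_i)$ and $\Delta=\mathbb E(V_{c_1}-V_{c_2})^2$. By (22),
$$\mathcal E_{c_j}(V_{c_i})=\tfrac32\rho_i-\tfrac12c_j\nu_i .$$
Use each solution as a competitor for the other in (20):
$$3(\rho_1-\rho_2)-c_1(\nu_1-\nu_2)\ge\Delta,\qquad3(\rho_2-\rho_1)+c_2(\nu_1-\nu_2)\ge\Delta .$$
Multiplying these by $c_2$ and $c_1$, respectively, and adding gives
$$3(c_2-c_1)(\rho_1-\rho_2)\ge(c_1+c_2)\Delta .$$
In particular, $\rho_1-\rho_2\ge\Delta/3$.

Suppose that $\Delta=0$. Then the two $V$ processes coincide, and $U_{c_1}-U_{c_2}$ is constant in time. On an interval where $V'>-a$, we have $U_{c_i}=c_i(V'+a)$. Both $U_{c_i}$ are then constant on that interval. By (6), $W$ would be differentiable there, which is almost surely false. Thus $\Delta>0$.

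Finally, (c) allows $c_1\to0$ in the inequality, and $\rho(0)\ge\rho(c_2/2)>\rho(c_2)$. □

## 4 Asymptotic Properties of the Monotone P-Spline Estimator

Write $T_n(x)=n^{1/3}(\hat f(x)-f(x))$. We now display the dependence of the risk on the slope by writing $\rho(c;a)$.

**Theorem 4.1.** *Assume (A1)–(A2), and let $p\ge0$ be arbitrary.*

(a) *Let $x\in(0,1)$ and $a=f'(x)$. Then $T_n(x)\to V_c$ in distribution, and all moments converge. If $c>0$ and $p\ge1$, then jointly*
$$\big(\hat f'(x+),T_n(x)\big)\longrightarrow\big([U_c]_+/c,\,V_c\big)$$
*in distribution.*

(b) *Let $c>0$. For every $v$, $\mathbb P(T_n(0)\le v)\to h(0,v)$ with $a=f'(0)$, and $\mathbb P(-T_n(1)\le v)\to h(0,v)$ with $a=f'(1)$.*

(c) *Let $c>0$. Then*
$$n^{2/3}\,\mathbb E\int_0^1(\hat f-f)^2\longrightarrow\int_0^1\rho\big(c;f'(x)\big)\,dx .$$

*Proof.* Fix $x\in[0,1]$. In Steps 1 and 2, constants are uniform in $x$ and in all sufficiently large $n$.

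*Step 1: rescaling.* Let $t=n^{1/3}(s-x)$, which ranges over an interval $I_n$. Put
$$\tau_j=n^{1/3}(s_j-x),\qquad\delta_n=n^{1/3}/K_n,\qquad v_j=n^{1/3}(\hat b_j-f(x)).$$
By (A2), $\delta_n^2/c_n\to0$, and hence $\delta_n\to0$. Define
$$F_n(t)=n^{2/3}\Big\{\hat F(s)-\int_0^xf-f(x)(s-x)-\frac\sigma n\sum_{x_i\le x}z_i\Big\}.$$
Define $G_j$ by the same expression at $s=s_j$, with $H_j$ in place of $\hat F(s_j)$. Then $F_n$ has slope $v_j$ on $(\tau_{j-1},\tau_j)$. Lemma 2.1 gives $F_n(\tau_0)=G_0$, $F_n(\tau_N)=G_N$, and
$$c_n(v_{j+1}-v_j)=\delta_n\big[F_n(\tau_j)-G_j+R_j\big]_+,\qquad0\le R_j\le p^2\delta_n\max_{|l-j|\le p}(v_{l+1}-v_l). \tag{23}$$

The signal and the noise are represented by
$$P_n(t)=n^{2/3}\int_x^s\big(f-f(x)\big),\qquad W_n(t)=n^{-1/3}\Big(\sum_{x_i\le s}z_i-\sum_{x_i\le x}z_i\Big).$$
We have $\min f'\le P_n''\le\max f'$, and $P_n(t)\to at^2/2$ locally uniformly.

On the design, $S_j$ is a mixture of indicators of intervals $[0,\vartheta]$. Here $\vartheta$ is a multiple of $1/n$ in $[(j-p)/K_n,\,j/K_n]\cap[0,1]$, and its mean is $s_j$. Taylor's formula and the error bound for Riemann sums give
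$$G_j=P_n(\tau_j)+\sigma\overline W_j+O(\delta_n^2+n^{-1/3}), \tag{24}$$
where $\overline W_j$ is an average of values of $W_n$ within distance $p\delta_n$ of $\tau_j$.

Set
$$\kappa_n=1+\max_j\frac{|G_j-P_n(\tau_j)|}{w(\tau_j)} .$$
For each $r\ge2$, the Doob and Rosenthal inequalities bound the $L^r$ norm of $\sup_{|t|\le2^k}|W_n(t)|$ by $C_r2^{k/2}$. Since $w(2^k)\ge2^{3k/4}$, summation over $k\ge0$ shows that every moment of $\kappa_n$ is uniformly bounded.

*Step 2: barriers.* Let $\overline F=P_n+\kappa_nw+A\kappa_n$, where $A>0$ is a constant. Suppose that $F_n-\overline F$ has a positive maximum over the nodes. It is not attained at an end point, so it is attained at some $\tau_j$ inside $I_n$.

At this node, the slope jump of $F_n$ is at most that of the linear interpolant of $\overline F$, which is at most $C\kappa_n\delta_n$. By (23), the jump is at least $A\kappa_n\delta_n/c_n$. This is impossible for large $A$, because $c_n$ is bounded. Thus $F_n\le\overline F$ at the nodes.

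Put $\Lambda=\max_j(v_{j+1}-v_j)/(\delta_nw(\tau_j))$. The upper barrier and (23) give $c_n\Lambda\le C\kappa_n+C\delta_n^2\Lambda$. Since $\delta_n^2/c_n\to0$, it follows that
$$v_{j+1}-v_j\le C\kappa_n\frac{\delta_n}{c_n}w(\tau_j),\qquad R_j\le C\kappa_n\frac{\delta_n^2}{c_n}w(\tau_j). \tag{25}$$

At the end points and at every kink of $F_n$, (23) and (25) now imply $F_n\ge P_n-2\kappa_nw$. Take $q_L$ with $\min f'$ in place of $a$, and choose $L=C\kappa_n^{4/5}\ge1$ so that $q_L\ge2\kappa_nw$. The function $P_n-q_L$ is convex. Since $F_n$ is affine between kinks, $F_n\ge P_n-q_L$ everywhere. Together with the upper barrier, this gives
$$|F_n-P_n|\le C\kappa_n^2w\quad\text{on }I_n. \tag{26}$$

*Step 3: interior points.* Let $x\in(0,1)$. By Donsker's theorem and Skorokhod's representation, every subsequence has a further subsequence along which we may assume that, almost surely, $W_n\to W$ locally uniformly and $\kappa_n$ is bounded.

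By (26), the convex functions $F_n$ are relatively compact for locally uniform convergence. Every limit $F$ satisfies $F-at^2/2=o(|t|)$. Apply Lemma 3.4 with $G_n(\tau_j)=G_j-R_j$ and with mass $\delta_n$ at each node. Its hypotheses follow from (23)–(25). Uniqueness identifies the limit as the tame solution, or as the convex minorant if $c=0$.

The variable $T_n(x)$ is a convex combination of slopes $v_k$ with $|\tau_k|\le C\delta_n$. It therefore converges to $F'(0)=V_c$. Convexity and (26) give $|T_n(x)|\le C\kappa_n^2$ for large $n$, so the moments converge.

For $p\ge1$, $\hat f'(x+)$ is a convex combination of nearby values of $(v_{j+1}-v_j)/\delta_n$. If $c>0$, these converge to $[U_c]_+/c$ by (23). This proves (a).

*Step 4: end points and integrated risk.* Let $c>0$. For any $x\in[0,1]$ and large $n$, the interval $I_n$ contains $[0,1]$ or $[-1,0]$. On that interval, (26) bounds the average slope of $F_n$, and (25) bounds the differences between its slopes. Hence $|T_n(x)|\le C\kappa_n^2$ with $C$ independent of $x$. Dominated convergence and (a) prove (c).

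At $x=0$ we have $F_n(0)=0$. By (25), the slopes are asymptotically equicontinuous up to the end point. The argument of Step 3 therefore gives convergence to the tame half-line solution with $F(0)=0$, including its initial slope. Thus $T_n(0)\to\zeta_+(0)$ in distribution. In the same way, $T_n(1)\to-\zeta_-(0)$. Proposition 3.1 proves (b). □

**Corollary 4.1.** *Assume (A1)–(A2), and let $x\in(0,1)$.*

(a) *If $c>0$, then*
$$\lim_{n\to\infty}n^{2/3}\,\mathbb E\big(\hat f(x)-f(x)\big)^2<\liminf_{n\to\infty}n^{2/3}\,\mathbb E\big(\tilde f(x)-f(x)\big)^2,$$
*where $\tilde f$ is Brunk's estimator. The same holds for the integrated risks.*

(b) *Let $z$ be the upper $\alpha/2$ quantile of the standard normal law. The interval*
$$\hat f(x)\pm\frac{z\sigma}{2(n\sqrt{\mu_n})^{1/2}}$$
*has limiting coverage at least $1-\alpha$.*

*Proof.* For (a), the left side is $\rho(c;f'(x))$. By (2) and Fatou's lemma, the right side is at least $\rho(0;f'(x))$. Now apply Theorem 3.2(d). Theorem 4.1(c) and Fatou's lemma in $x$ give the integrated statement.

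For (b), the half-width multiplied by $n^{1/3}$ is $z\sigma/(2c_n^{1/4})$. If $c>0$, apply Theorem 3.2(b). If $c=0$, this quantity tends to infinity while $T_n(x)$ is tight. □

## 5 Examples and Discussions

### 5.1 The two classical cases

**Example 1.** Remove the constraint by replacing $\psi(u)$ with $u$, and let $\sigma=1$. Then (7) is solved by $h(u,v)=\Phi(\sqrt2(u+v))$, where $\Phi$ is the standard normal distribution function. Formula (8) is proportional to $e^{-2u^2-2v^2}$, and (9) gives the distribution function $\Phi(2v)$. This is the variance $1/4$ found in [11, 14].

**Example 2.** Without the penalty, $h$ is replaced by the probability that $u+vt-at^2/2-\sigma W(t)$ reaches $[0,\infty)$ for some $t\ge0$. This function equals one for $u\ge0$ and solves (7) with $\psi=-a$ for $u<0$. After a change of variables, this is Chernoff's heat equation with a parabolic boundary [4]. The penalty thus replaces an absorbing boundary by the half-plane $u>0$, in which the slope of $F$ grows at a finite rate.

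### 5.2 Discussions

By (21), the interior limit laws form a one-parameter family up to scale, so their quantiles can be tabulated by solving (7). Theorem 3.1 characterizes them through a linear equation. It does not give a closed form comparable to the Airy formula in [8].

Theorems 3.2(a) and 4.1 show that, under (A1) and the stated conditions on the knots, no finite limit of $n^{2/3}\mu_n$ yields asymptotic normality at interior points. The lower threshold in [14] therefore cannot be relaxed.

The risk comparison holds for each fixed $f$ satisfying (A1). It is not uniform over all monotone functions, since smoothing introduces bias at jumps. The comparison with Brunk's estimator is proved for squared error only, and we do not know whether $|V_c|$ decreases stochastically in $c$. The proofs also use the first-order penalty. For higher orders, (6) is no longer planar, and the dilation behind (22) no longer preserves the penalty.

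## 6 Conclusions

At penalties of order $n^{-2/3}$, the complementarity system behind the monotone P-spline remains nonlinear in the limit. Under (A1)–(A2) with $c>0$, one escape probability determines the limit law of the estimator in the interior and at both end points, for every spline degree. In the interior, combining the penalty with the constraint gives a smaller asymptotic mean squared error than either the Chernoff limit without the penalty or the normal limit without the constraint.
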